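# Product Integrals for Multivariate Gamma Distributions with Any Fixed Non-Centrality: Lower Bounds and the Exceptional Case of One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

Royen has written the $p$-variate non-central gamma distribution function as a $(p-1)$-variate integral of a product of univariate functions. We bound the number of integrations that can be saved by any product formula whose factors solve linear differential equations with polynomial coefficients, depending algebraically on the variables of integration or summation. For every shape $\alpha\neq\frac12$, every fixed non-centrality matrix (including zero) and almost all covariance matrices, the dimension is at least $p-3\sqrt{\log_2p}-C$ with an absolute constant $C$. For the chi-square distribution with one degree of freedom the least dimension is found for every covariance matrix. It is a complex factor rank, with generic value $p-\sqrt{2p}+O(1)$. For almost all central distributions a $(p-2)$-variate formula is given, which is optimal for $p=3,4,5$.

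## 1. Introduction and Notation

Throughout, $\Sigma=(\sigma_{ij})$ is a non-singular $(p\times p)$-covariance matrix, $K=\Sigma^{-1}=(\sigma^{ij})$, $T=\mathrm{diag}(t_1,\dots,t_p)$, and $|B|$ is the determinant of $B$. For an index set $J$ with complement $J'$, $B_J$ is the principal submatrix on $J$. We write Lt for Laplace transform, cdf for distribution function, and td for transcendence degree, taken over $\mathbb Q$ unless stated otherwise.

For $\alpha>0$ and $\Delta\ge0$ let $G(x;\alpha,\Sigma,\Delta)$ be the function on $(0,\infty)^p$ with the Lt

$$\hat G(t)=\frac{\operatorname{etr}(-T(I+\Sigma T)^{-1}\Delta)}{t_1\cdots t_p\,|I+\Sigma T|^{\alpha}}=\text{const}\cdot\frac{\operatorname{etr}((K+T)^{-1}K\Delta K)}{t_1\cdots t_p\,|K+T|^{\alpha}}.\tag{1.1}$$

It is the $\Gamma_p(\alpha,\Sigma,\Delta)$-cdf whenever that distribution exists. Existence will not be needed.

Royen [9, theorem 4] represents $G$ by a $(p-1)$-variate integral of a product $F_1(x_1)\cdots F_p(x_p)$, see also [8]. For $\Sigma$ of low factor rank and $\Delta$ of low rank he has formulas of much smaller dimension [7], [9], and he names these two ranks as the source of the complexity. For normal probabilities such reductions are classical [2], and complex factor loadings were used in [10]. All these results are upper bounds. The closest published impossibility results known to me are the separability criteria in [1], which are related to dimension zero.

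Applications mostly have few degrees of freedom and $\operatorname{rank}(\Delta)\le1$. We therefore fix $\alpha$ and $\Delta$ arbitrarily. Let $d(\alpha,\Sigma,\Delta)$ be the least dimension of a product representation, as defined in section 2.

- Section 3 shows that $d$ is never below a complex factor rank $m^*(\Sigma)$, with equality for $\alpha=\frac12$ and $\operatorname{rank}(\Delta)\le1$. In that case about $\sqrt{2p}$ integrations, or more, can always be saved.
- Section 4 saves one integration for $\Delta=0$, $p\ge3$ and almost all $\Sigma$.
- Section 5 contains the main result: for every $\alpha\ne\frac12$, every $\Delta$ and almost all $\Sigma$, at most $3\sqrt{\log_2p}+C$ integrations can be saved.
- Section 6 determines $d$ from the two ranks for almost all factor models, if $p$ and $\alpha$ are large enough relative to these ranks.

The passage from formulas to geometry rests on reducing differential operators modulo primes, as in Kontsevich [5].

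## 2. Some Preliminaries on Product Representations

**Definition.** $G$ has a *product representation of dimension at most $d$* if there are an open box in $(0,\infty)^p$ and a set $\Omega$ of $p$-tuples of non-zero operators

$$L_j=\sum_{a+b\le\rho}c_{jab}\,x_j^a\partial_j^b,\qquad \partial_j=\partial/\partial x_j,\quad c_{jab}\in\mathbb C,\tag{2.1}$$

with some common bound $\rho$, such that:

(a) the Zariski closure of $\Omega$ in the space of coefficients $c$ has dimension at most $d$;

(b) on the box, $G$ lies in the closed linear span, in the sense of distributions, of the products $F_1(x_1)\cdots F_p(x_p)$ with $L_1F_1=0,\dots,L_pF_p=0$ for some tuple from $\Omega$.

This covers every locally absolutely convergent formula $G=\int\prod_jF_j(x_j,\theta)\,\mu(d\theta)$ in which the $F_j$ solve equations (2.1) with coefficients algebraic in $\theta_1,\dots,\theta_d$. The complex measure $\mu$ is arbitrary, so multiple series are included. Everything may depend in any way on $\alpha,\Sigma,\Delta$. Some condition like (a) is necessary, since a measurable bijection turns any multiple integral into a single one.

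We use the functions

$$\Phi_\alpha(x;w,y)=\frac1{\Gamma(\alpha)}\int_0^x\xi^{\alpha-1}e^{-w\xi}\,{}_0F_1(\alpha;y\xi)\,d\xi,\qquad \mathcal G_\alpha(x,y)=\sum_{n\ge0}G_{\alpha+n}(x)y^n,$$

where $G_\alpha$ is the gamma cdf with density $g_\alpha$. Their $x$-derivatives have the Lt $(t+w)^{-\alpha}e^{y/(t+w)}$ and $(1+t)^{1-\alpha}/(1+t-y)$. They are annihilated, respectively, by

$$[(\partial+w)^2x-\alpha(\partial+w)-y]\,\partial,\qquad[(\partial+1)(\partial+1-y)x-(\alpha-1)(\partial+1-y)-(\partial+1)]\,\partial.$$

Up to scale factors, the integrand in [9, theorem 4] consists of a weight, factors $\mathcal G_\alpha(x_j,y_j)$ for $j<p$, and one factor $\Phi_\alpha$ whose parameters are rational in the $y_j$. Hence

$$d(\alpha,\Sigma,\Delta)\le p-1.\tag{2.2}$$

We divide each $L_j$ by its first non-zero coefficient and take the closure. So w.l.o.g. $\Omega$ is an algebraic set on which each $L_j$ has a coefficient equal to 1.

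Let $\mathcal A=\mathbb C\langle x,\partial\rangle$ be the Weyl algebra. Let $\mathcal J\subset\mathcal A[c]$ be the left ideal generated by the $L_j$, with indeterminate coefficients $c$, and by the polynomials vanishing on $\Omega$. Put $\mathcal I=\mathcal I(\Omega)=\mathcal J\cap\mathcal A$. Every $P\in\mathcal I$ annihilates all the products in (b), and hence annihilates $G$ on the box. This elimination is the idea of creative telescoping [11].

For $P\in\mathcal A$ or $P\in\mathbb C[x,t]$ let $\sigma(P)(x,t)$ be the part of highest degree in $x$, with $\partial_j$ replaced by $t_j$. Let $Z(\mathcal I)\subset\mathbb C^{2p}$ be the common zero set of the $\sigma(P)$, $P\in\mathcal I$.

**Lemma 1.** Let $\dim\Omega\le d$. Let $\Lambda$ be an irreducible affine variety and $(x,t):\Lambda\to Z(\mathcal I)$ a regular map. Then every $z\in\Lambda$ lies on an irreducible subvariety $S$ with $\dim S\ge\dim\Lambda-d$ on which $x_j$ and $t_j$ are algebraically dependent for each $j$.

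**Proof.** Order the monomials of $\mathcal A[c]$ by their degree in $c$, then by their degree in $x$, then by any term order. Take a monic Gröbner basis of $\mathcal J$. Its elements $P_1,\dots,P_s$ free of $c$ form a Gröbner basis of $\mathcal I$, and the $\sigma(P_i)$ generate the ideal of all $\sigma(P)$, $P\in\mathcal I$.

Choose a finitely generated ring $R\subset\mathbb C$ over which all these data are defined, including the identities expressing the basis and the generators of $\mathcal J$ by each other. For a maximal ideal of $R$ let $k$ be the algebraic closure of the residue field, of characteristic $\ell>0$. Buchberger's criterion holds over any field [4], so the reduced basis is a Gröbner basis of the corresponding ideal $\mathcal J_k$. After enlarging $R$, the following also hold over every such $k$:

- $\dim\Omega\le d$, and no $L_j$ vanishes at a point of $\Omega$;
- $\Lambda$ is irreducible of unchanged dimension;
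- the $\sigma(P_i)$ vanish on $\Lambda$.

We now work over $k$. The elements $x_j^\ell,\partial_j^\ell$ are central, and after adjoining central $\ell$-th roots $\xi,\tau$ of them the algebra in $x_j,\partial_j$ becomes an $(\ell\times\ell)$-matrix algebra. By [5, section 3.2] the determinant of $L_j$ there is $\chi_j(c;\xi^\ell,\tau^\ell)$, with a polynomial $\chi_j$ of degree at most $\rho$ in its last two arguments. For $c\in\Omega$ it is non-zero, because its leading form is the $\ell$-th power of that of $L_j$. So its zero set $C_j(c)$ in the $(\xi,\tau)$-plane is defined by a non-zero polynomial of degree at most $\rho$. Right multiplication by $L_j$ on the free module over the centre has determinant $\chi_j^\ell$. By Cramer's rule, $\chi_j(c;x_j^\ell,\partial_j^\ell)^\ell\in\mathcal J_k$.

Let $Q\in k[x,t]$ vanish on $\mathcal S=\bigcup_{c\in\Omega}\prod_jC_j(c)$, and write $Q^\ell=Q_1(x^\ell,t^\ell)$. By the Nullstellensatz a power of $Q_1(x^\ell,\partial^\ell)$ lies in $\mathcal J_k$. It is free of $c$, so a power of $\sigma(Q)$ lies in the ideal of the $\sigma(P_i)$. Thus all these $\sigma(Q)$ vanish on $\Lambda$. Equivalently, $\Lambda$ is mapped into the fibre $h=0$ of the closure of

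$$\{(hx,t,h):(x,t)\in\mathcal S,\ h\ne0\}.$$

Let $\mathbb P$ be the projective space of bivariate polynomials of degree at most $\rho$. The tuples of curves $C_j(c)$, rescaled by $h\neq0$, form a subset of $\mathbb P^{\times p}\times k$ whose closure has dimension at most $d+1$. No component of this closure lies in $h=0$, so its fibre $\Omega_0$ at $h=0$ has dimension at most $d$. Since projections along $\mathbb P^{\times p}$ are closed, the set

$$\{(C,y)\in\Omega_0\times\Lambda:\ C_j(x_j(y),t_j(y))=0\text{ for all }j\}$$

projects onto $\Lambda$, and so does one of its irreducible components. Every component of a fibre of this component over $\Omega_0$ has dimension at least $\dim\Lambda-d$. Hence, for some $C\in\mathbb P^{\times p}$,

$$\dim_z\{y\in\Lambda:\ C_j(x_j(y),t_j(y))=0\text{ for all }j\}\ge\dim\Lambda-d.\tag{2.3}$$

By semicontinuity of fibre dimension and projectivity, the points of $\operatorname{Spec}R$ over which (2.3) is solvable form a closed set. It contains all closed points, hence also the generic point. So (2.3) has a solution over $\mathbb C$. □

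**Lemma 2.** Let $\mathcal I$ annihilate $G(x;\alpha,\Sigma,\Delta)$ on a box.

(i) If $(K+T)u=0$ and all $u_j\ne0$, then $((u_j^2),t)\in Z(\mathcal I)$.

(ii) Let $\Delta=0$, $\alpha\ne\frac12$ and $p\ge3$. If the kernel of $K+T$ is spanned by $\xi,\eta$, all $\xi_j\eta_jt_j\ne0$, and the ratios $\eta_j/\xi_j$ are distinct, then $((\xi_j\eta_j),t)\in Z(\mathcal I)$.

**Proof.** By [9, theorem 3], $G$ is analytic on the open orthant, and its extension by zero is continuous and of at most exponential growth. For $P\in\mathcal I$ the distribution $PG$ therefore has finite order and is supported by $x_1\cdots x_p=0$. Thus $\tilde P=(x_1\cdots x_p)^nP$ annihilates $G$ on $\mathbb R^p$ for some $n$.

The Lt turns $\tilde P$ into an operator in $t$, of order $e$ say, with principal symbol $\pm(x_1\cdots x_p)^n\sigma(P)$. It annihilates every branch of $\hat G$. At the points in question all $x_j\neq0$, so it suffices to show that this symbol vanishes there.

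(i) As $Z(\mathcal I)$ is closed, we may take $u$ general and $t_j=-(Ku)_j/u_j$. Split $K$ into irreducible diagonal blocks $b$. On each block, $\mathrm{diag}(u)(K+T)\mathrm{diag}(u)$ is the Laplacian of a connected graph with weights $-\sigma^{ij}u_iu_j$. Its spanning tree polynomial is non-zero in $u$, since for generic orders of magnitude of the $u_j$ a single tree dominates. So each block has corank 1, and the differential of its determinant $y_b$ is a non-zero multiple of $\sum_{j\in b}u_j^2dt_j$.

The exponent on the right of (1.1) is $\sum_b\psi_b/y_b$ with polynomials $\psi_b$. At our general point either $\psi_b/y_b$ is holomorphic, or $\psi_b\ne0$, in which case we replace $y_b$ by $y_b/\psi_b$. In local coordinates which include the $y_b$,

$$\hat G=\text{unit}\cdot\prod_by_b^{-\alpha}e^{\kappa_b/y_b},\qquad\kappa_b\in\{0,1\}.$$

Let $a_\beta$, $|\beta|=e$, be the coefficient of $\partial_y^\beta$ in the operator at our point. Divide the differential equation by $\hat G$, keep the other coordinates fixed, put $y_b=\varepsilon^{1/(1+\kappa_b)}v_b$, and let $\varepsilon\to0$. The terms of order $\varepsilon^{-e}$ give

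$$\sum_\beta a_\beta\gamma_\beta\prod_bv_b^{-(1+\kappa_b)\beta_b}=0,$$

where all $\gamma_\beta\ne0$ because $\alpha>0$. Hence all $a_\beta=0$. The symbol thus vanishes on the span of the $dy_b$, which contains $(u_j^2)$.

(ii) A Schur complement in a basis beginning with $\xi,\eta$ gives locally $\hat G=\text{unit}\cdot|E|^{-\alpha}$. Here $E(t)$ is a symmetric $(2\times2)$-matrix vanishing at our point. Its entries have the independent differentials $(\xi_j^2),(\xi_j\eta_j),(\eta_j^2)$, so they are part of a coordinate system.

Let $Q_0$ be the restriction of the symbol to the span of these differentials. Scaling $E$ by $\varepsilon\to0$ gives $Q_0(\partial_E)|E|^{-\alpha}=0$. By Cayley's identity

$$(\partial_{11}\partial_{22}-\tfrac14\partial_{12}^2)|E|^{-\alpha}=\alpha(\alpha-\tfrac12)|E|^{-\alpha-1},$$

the operator $Q_0(\partial_E)$ also annihilates $|E|^{-\alpha-1}$. This is the Lt of a positive (Wishart) density on an open cone, so $Q_0=0$. □

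## 3. The Factor Rank and the Case of One Degree of Freedom

Let $m^*(\Sigma)$ be the least rank of $V_1\Sigma-V_2$, where $V_1,V_2$ are complex diagonal matrices with no common zero on the diagonal. With $V_1=I$ this is the factor rank of [9] with complex entries admitted. Singular $V_1$ or $V_2$ add the limit cases. Multiplying by $K$, and letting $J$ be the set of zeros of $V_2$, we get

$$m^*(\Sigma)=\min_{J,\,w}\big(\#J+\operatorname{rank}(K_{J'}-\mathrm{diag}(w))\big).\tag{3.1}$$

**Theorem 1.** For all $\alpha>0$, $\Sigma$ and $\Delta$ we have $d(\alpha,\Sigma,\Delta)\ge m^*(\Sigma)$. Equality holds if $\alpha=\frac12$ and $\operatorname{rank}(\Delta)\le1$. Moreover,

$$m^*(\Sigma)\le m_p:=p-\lfloor(\sqrt{8p+1}-1)/2\rfloor$$

for all $\Sigma$, with equality outside a proper algebraic subset.

**Remark.** The number $m_p$ is Ledermann's bound [6]. For $\alpha=\frac12$ and $\Delta=\mu\mu^T$, $G$ is the rectangle probability $P(U_j^2\le x_j\text{ for all }j)$ of $U\sim N_p(\mu,\frac12\Sigma)$. For these probabilities no product representation has a lower dimension than the best factor decomposition.

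**Proof.** Apply lemmas 1 and 2(i) to $\Lambda=(\mathbb C\setminus\{0\})^p$ with $x_j=u_j^2$ and $t_j=-(Ku)_j/u_j$. On the resulting $S$, the functions $u_j$ and $(Ku)_j$ are algebraically dependent. Their differentials are therefore linearly dependent on the tangent space $E$ at a general point, and $\dim E\ge p-d$. Let $J=\{j:du_j=0\text{ on }E\}$, and write $d(Ku)_j=w_j\,du_j$ for $j\in J'$. Then $E$ lies in the kernel of $K_{J'}-\mathrm{diag}(w)$, and (3.1) gives $m^*\le d$.

Conversely, take a minimizer in (3.1) and write $K_{J'}=\mathrm{diag}(w)-BB^T$, where the complex matrix $B$ has $m^*-\#J$ columns. We express $\exp(u_{J'}^TBB^Tu_{J'})$ in the density of $U$ as a Gaussian integral. With $b=(K\mu)_{J'}-K_{J'J}u_J+Bv$ this gives

$$G=\text{const}\iint e^{-u_J^TK_Ju_J+2(K\mu)_J^Tu_J-v^Tv}\prod_{j\in J}1\{u_j^2\le x_j\}\prod_{j\in J'}\Phi_{1/2}(x_j;w_j,b_j^2)\,du_J\,dv.$$

The integral converges absolutely, since for bounded $x$ the factors grow at most exponentially in $(u_J,v)$. The indicators are annihilated by $(x_j-u_j^2)\partial_j$. So $d\le m^*$.

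The set $\{m^*\le m\}$ is Zariski closed, as a projection along $(\mathbb P^1)^p$. By [3, theorem 2] the real $m$-factor model has full dimension if $\binom{p-m}2\le m$, that is, if $m\ge m_p$. Hence $m^*\le m_p$ everywhere. Finally, symmetric matrices of corank $r$ have codimension $r(r+1)/2$. By (3.1), $\{m^*\le p-r\}$ has codimension at least $r(r+1)/2-p$, which is positive if $p-r<m_p$. □

## 4. A (p−2)-Variate Integral for the Central Distribution Function

The following formula combines the one-factor integral and the circular integrals from sections 3 and 4 of [9].

Let $p\ge3$ and $\sigma^{12}\sigma^{13}\sigma^{23}\neq0$, and partition $K$ with a $(3\times3)$-block $K_{11}$. Put $B=K_{22}-I$, $Y=\mathrm{diag}(y_4,\dots,y_p)$ with $y_j=re^{i\varphi_j}$, and

$$H=(h_{ij})=K_{11}-K_{12}(Y+B)^{-1}K_{21}.$$

For large $r$ no off-diagonal element of $H$ vanishes. Then $H=\mathrm{diag}(w)-aa^T$, where $a_i^2=-h_{ij}h_{ik}/h_{jk}$ and $w_i=h_{ii}+a_i^2$ for $\{i,j,k\}=\{1,2,3\}$.

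**Theorem 2.** Under these assumptions $G(x;\alpha,\Sigma,0)$ equals

$$\frac{|\Sigma|^{-\alpha}}{(2\pi)^{p-3}}\int_{(-\pi,\pi]^{p-3}}\int_0^\infty|I+BY^{-1}|^{-\alpha}\prod_{i\le3}\Phi_\alpha(x_i;w_i,a_i^2v)\prod_{j>3}\mathcal G_\alpha(x_j,y_j)\,g_\alpha(v)\,dv\,d\varphi .$$

Thus $d(\alpha,\Sigma,0)\le p-2$. For $p=3,4,5$ equality holds for every $\alpha>0$ and all $\Sigma$ outside a proper algebraic subset.

**Proof.** Take the Lt of the corresponding density for large $t_j$, where all integrals converge absolutely. Integration over $v$ gives

$$\prod_{i\le3}(t_i+w_i)^{-\alpha}\Big(1-\sum_{i\le3}\frac{a_i^2}{t_i+w_i}\Big)^{-\alpha}=|H+\mathrm{diag}(t_1,t_2,t_3)|^{-\alpha}.$$

This and the weight $|I+BY^{-1}|^{-\alpha}$ are power series in the $y_j^{-1}$. Averaging against $(1+t_j)^{1-\alpha}/(1+t_j-y_j)$ substitutes $y_j=1+t_j$ and multiplies by $(1+t_j)^{-\alpha}$. The result is $|\Sigma|^{-\alpha}|K+T|^{-\alpha}$, as required. The last assertion follows from theorem 1, since $m_p=p-2$ for $p=3,4,5$. □

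## 5. The Lower Bound for All Other Degrees of Freedom

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\alpha>0$, $\alpha\ne\frac12$, and let $\Delta\ge0$ be arbitrary. Suppose that the $\sigma_{ij}$, $i\le j$, are algebraically independent over the field generated by $\alpha$ and the elements of $\Delta$, which holds for almost all $\Sigma$. Then

$$p-3\sqrt{\log_2p}-C\le d(\alpha,\Sigma,\Delta)\le p-1.$$

**Remarks.** For large $p$ the saving of order $\sqrt p$ in theorem 1 is thus lost already for the central chi-square distribution with two degrees of freedom. The theorem does not determine $d$ exactly. The constant from the proof is large, so for small $p$ theorem 1 gives the better bound. Nothing is asserted about approximations or about integrands which are not products.

For the proof we use two more lemmas. Let $\mathfrak m$ be the maximal ideal of $\mathbb C[[s_1,\dots,s_\delta]]$ and $H_i$ the space of forms of degree $i$. Put

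$$n_i=\dim H_i=\binom{\delta+i-1}i,\qquad N_i=\binom{\delta+i}i=\frac{\delta+i}{\delta}\,n_i.$$

For a subspace $X\subset H_i$ let $\epsilon(X)=1-\dim X/n_i$.

**Lemma 3.** For subspaces $X\subset H_a$ and $Y\subset H_b$, the span $XY$ of the products satisfies $\epsilon(XY)\le\epsilon(X)+\epsilon(Y)$.

**Proof.** Choose a probability vector uniformly from the simplex, and then draw $a+b$ of the variables $s_i$ independently according to it. The product of any $c$ prescribed draws is uniform on the monomials of degree $c$ (Pólya's urn). With probability at least $1-\epsilon(X)-\epsilon(Y)$, the first $a$ draws give a leading monomial of $X$ and the other $b$ give one of $Y$. The whole product is then a leading monomial of $XY$. □

**Lemma 4.** Let $M$ be a complex symmetric $(q\times q)$-matrix whose elements have $\mathrm{td}\ge\binom{q+1}2-3q$. Let $\xi,\eta,t\in\mathbb C[[s_1,\dots,s_\delta]]^q$ satisfy $t(0)=0$ and

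$$(M+T)\xi=(M+T)\eta=0,\qquad\xi_j\eta_j=f_j(t_j),\tag{5.1}$$

with power series $f_j$, $f_j(0)\ne0$. Assume that the numbers $\lambda_j=\eta_j(0)/\xi_j(0)$ have distinct squares, and that any $3q/4$ or more of the linear parts $l_j$ of the $t_j$ span $H_1$. If $q$ exceeds an absolute constant, then $\delta<3\sqrt{\log_2q}$.

**Proof.** Suppose not. Setting some variables to zero, we may take $\delta=\lceil3\sqrt{\log_2q}\rceil$. Let $E_m$ be the dimension of

$$\mathcal E=\{\xi^TA\eta:\ A\text{ constant and symmetric}\}$$

modulo $\mathfrak m^{2m+1}$. We derive incompatible upper and lower bounds for $E_m$.

Derivations $D$ of $\mathbb C$ act on series coefficientwise. For a vector $v$ and a subfield $F$, the vectors $Dv$ with $D|_F=0$ form a complex vector space of dimension $\mathrm{td}_FF(v)$.

*Step 1: the upper bound.* This is a tangent space argument in the manner of Terracini's lemma. Differentiating $\xi^T(M+T)\eta=0$ in $s$ and using (5.1) gives $\sum f_j(t_j)dt_j=0$. So $\sum\phi_j(t_j)=0$, where $\phi_j(t)=\int_0^tf_j$. Applying $D$ to $\xi^T(M+T)\eta=0$ and to this last identity, we get

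$$\xi^T(DM)\eta=-\sum_jf_j(t_j)Dt_j=\sum_j(D\phi_j)(t_j).$$

If $D$ kills the coefficients of all $f_j$ up to order $2m$, the right side lies in $\mathfrak m^{2m+1}$. The corresponding matrices $DM$ form a space of codimension at most $3q+(2m+1)q$. Hence

$$E_m\le(2m+4)q.\tag{5.2}$$

*Step 2: an almost invariant space.* Fix $m\ge1$ and work in $B=\mathbb C[[s]]/\mathfrak m^{m+1}$. Let $\mathcal U\subset B^2$ be the complex span of the columns $u_j=(\xi_j,\eta_j)^T$, and $h=\dim\mathcal U$. By (5.1),

$$w_j:=t_ju_j=-\sum_iM_{ji}u_i\in\mathcal U.\tag{5.3}$$

Let $F$ be the field generated by the coordinates of the reduced echelon basis of $\mathcal U$ and by the coefficients of the $f_j$ up to order $m$. Then $\mathrm{td}\,F\le h(2N_m-h)+(m+1)q$.

Choose $\beta_j\in\{0,1\}$ with $f_j'(0)+2\beta_jf_j(0)\ne0$. Put

$$\tilde u_j=(\tilde\xi_j,\tilde\eta_j)^T=u_j+\beta_jw_j,\qquad\tilde x_j=\tilde\xi_j\tilde\eta_j=(1+\beta_jt_j)^2f_j(t_j),\qquad\tilde t_j=\frac{t_j}{1+\beta_jt_j}.$$

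Inverting the series for $\tilde x_j$, we get $\tilde t_j=g_j(\tilde x_j)$ in $B$, with a polynomial $g_j$ over $F$ and $g_j'(f_j(0))\neq0$. Therefore

$$w_j=g_j(\tilde x_j)\tilde u_j,\tag{5.4}$$

and both $w_j$ and $u_j$ are defined over $F(\tilde u_j)$.

Let $\tau_j=\mathrm{td}_FF(\tilde u_j)\le h$. Given all $u_j,w_j$, the equations (5.3) confine $M$ to an affine space of dimension $\binom{q-h+1}2$. Thus

$$\tbinom{q+1}2-3q\le\mathrm{td}\,F+\sum_j\tau_j+\tbinom{q-h+1}2,$$

which gives

$$\sum_j(h-\tau_j)\le(m+4)q+\tbinom h2+h(2N_m-h)\le(m+4)q+2N_m^2.$$

Consequently at least $3q/4$ indices, called good, satisfy

$$h-\tau_j\le e_m:=4(m+4)+8N_m^2/q.$$

Call $\dim(\mathcal U+W\mathcal U)/\mathcal U$ the *defect* of a linear operator $W$ on $\mathcal U$. The defect of a sum or a product is at most the sum of the defects.

Derivations with $D|_F=0$ preserve $\mathcal U$. By (5.4) they satisfy $Dw_j=W_jD\tilde u_j$, where

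$$W_j=\tilde t_j(I-P_j)+\mu_jP_j,\qquad P_j=\frac{\tilde u_j\,(\tilde\eta_j,\tilde\xi_j)}{2\tilde x_j}=P_j^2,\qquad\mu_j=\tilde t_j+2\tilde x_jg_j'(\tilde x_j).$$

Here $\mu_j(0)\ne0$. The $D\tilde u_j$ fill a subspace of $\mathcal U$ of dimension $\tau_j$. So $W_j$ has defect at most $e_m$ for good $j$.

*Step 3: growth of the initial forms.* Let $\bar{\mathcal U}$ be the span of the lowest-degree parts of the elements of $\mathcal U$. Suppose that a matrix $W$ has elements in $\mathfrak m^k$. Then its part of degree $k$ has no larger defect on $\bar{\mathcal U}$ than $W$ has on $\mathcal U$. To see this, pass to the lowest-degree parts of $\{u\in\mathcal U:Wu\in\mathcal U\}$.

We apply this to $W_j$ with $k=0$ and to $W_j(W_j-\mu_j(0))^2$ with $k=1$. For good $j$ it follows that, on $\bar{\mathcal U}$, the operator $P_j(0)$ has defect at most $e_m$ and $l_j(I-P_j(0))$ has defect at most $3e_m$.

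With the matrix units $E_{ab}$ we have $2P_j(0)-I=\lambda_j^{-1}E_{12}+\lambda_jE_{21}$. Two good indices show that $E_{12},E_{21}$ have defect at most $2e_m$. So $E_{11},E_{22}$ have defect at most $4e_m$. For good $j$,

$$l_jE_{aa}=2E_{aa}\,l_j(I-P_j(0))\,E_{aa}\quad\text{has defect at most }11e_m.\tag{5.5}$$

Let $X_i=\{a\in H_i:(a,0)^T\in\bar{\mathcal U}\}$ and $Y_i=\{b\in H_i:(0,b)^T\in\bar{\mathcal U}\}$. These spaces do not depend on the truncation order $m\ge i$.

By (5.3), $\bar{\mathcal U}$ contains every $l_ju_j(0)$. The bound for $E_{11}$ at order 1 therefore gives $\epsilon(X_1)\le4e_1/\delta$. At order $i\ge2$ choose a basis of $H_1$ among the $l_j$ with good $j$. Then (5.5) and lemma 3 give

$$\epsilon(X_i)\le\epsilon(H_1X_{i-1})+11\delta e_i/n_i\le\epsilon(X_{i-1})+11\delta e_i/n_i.$$

For $\delta\ge5$ and $i\ge2$ we have $n_i\ge n_2\binom{i+4}4/15$, so $\sum_{i\ge2}(i+4)/n_i=O(\delta^{-2})$. Summation yields

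$$\epsilon(X_m)\le O(1/\delta)+88\,m(\delta+m)N_m/q,\tag{5.6}$$

and the same bound holds for $Y_m$.

*Step 4: the contradiction.* For any two linear combinations $(a,b)^T$ and $(a',b')^T$ of the untruncated series $u_j$, the series $ab'+a'b$ belongs to $\mathcal E$. Hence $E_m\ge\dim X_mY_m$.

Let $m$ be the largest integer with $88\,m(\delta+m)N_m\le q/8$. From $(m/\delta)^\delta\le N_m\le(m+1)^\delta$ we get $\delta^2\le m\le\delta q^{1/\delta}$ for large $q$. Maximality of $m$ then gives $q=O(m^3n_m)$. By (5.6), $\epsilon(X_m)$ and $\epsilon(Y_m)$ are at most $\frac14$ for large $q$. Lemma 3 and (5.2) imply

$$\tfrac12n_{2m}\le E_m\le(2m+4)q=O(m^4n_m).$$

This is impossible for large $q$, because

$$\frac{n_{2m}}{n_m}=\prod_{i=1}^{\delta-1}\frac{2m+i}{m+i}=2^{(3+o(1))\sqrt{\log_2q}},\qquad m^4\le2^{(4/3+o(1))\sqrt{\log_2q}}.\qquad□$$

**Proof of Theorem 3.** The upper bound is (2.2). Let $d=d(\alpha,\Sigma,\Delta)$ and w.l.o.g. $p\ge3$.

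*Reduction to the central case.* Take $\lambda>0$ transcendental over $\mathbb Q(\alpha,\Sigma,\Delta)$ and put $\Sigma_0=\lambda\Sigma$. Then $\lambda$ and the elements of $\Sigma_0$ are algebraically independent over $\mathbb Q(\alpha,\Delta)$. By rescaling $x$, the function $G(x;\alpha,\Sigma_0,\lambda\Delta)$ has a representation with $\dim\Omega\le d$.

This $\Omega$ is defined over a finite extension of $F_0(\lambda)$, for some finitely generated field $F_0\supset\mathbb Q(\alpha,\Sigma_0,\Delta)$ over which $\lambda$ is transcendental. The smallest algebraic set $\Omega'\supset\Omega$ defined over $F_0$ has dimension at most $d+1$, and on it each $L_j$ still has a coefficient 1.

The ideal $\mathcal I'=\mathcal I(\Omega')\subset\mathcal I(\Omega)$ has generators $P$ over $F_0$. With $\tilde P$ as in the proof of lemma 2, $(\tilde P\hat G)/\hat G=0$ is a polynomial equation for $\lambda$ over $F_0(t)$. So it holds identically in $\lambda$, and in particular for $\lambda=0$. Hence $\mathcal I'$ annihilates $G(x;\alpha,\Sigma_0,0)$ on the open orthant. From now on $K=\Sigma_0^{-1}$. Its elements on and above the diagonal are algebraically independent.

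*The subvariety.* Let $\mathcal P$ be the set of $(\xi,\eta,M_0,t)$ with linearly independent $\xi,\eta\in\mathbb C^p$, symmetric $M_0$ with $M_0\xi=M_0\eta=0$, and $t\in\mathbb C^p$. It is irreducible of dimension $\binom{p+1}2+p+1$. The map $M_0-T$ is dominant, by [3, theorem 2] with $m=p-2$. So its fibre over $K$ has pure dimension $p+1$ and contains a point $z$ which is generic in $\mathcal P$ over $\mathbb Q$.

Lemma 2(ii) applies on an affine neighbourhood $\Lambda$ of $z$ in a component of this fibre. By lemma 1 there is an irreducible $S\ni z$ with $\dim S\ge p-d$, on which $x_j=\xi_j\eta_j$ and $t_j$ are algebraically dependent for each $j$. As $K+T$ has corank 2 on $\Lambda$, the fibres of $t$ have dimension at most 4. Thus

$$\delta:=\dim t(S)\ge p-d-4.\tag{5.7}$$

Let $J$ be the set of $j$ for which $t_j$ is not constant on $S$, and $q=\#J\ge\delta$. We may assume $q\ge6$.

At $z$, the matrix $M_0=K+T$ is a generic quadratic form on $\mathbb C^p/\langle\xi,\eta\rangle$. Hence its block on $J'$ is invertible, and the Schur complement $M$ is a generic form on $\mathbb C^J/\langle\xi_J,\eta_J\rangle$. Along $S$ this Schur complement equals $K_1+T_J$ with a constant matrix $K_1$, and it annihilates $\xi_J$ and $\eta_J$. At $z$, the matrix $M$ has transcendence degree $\binom{q-1}2$ over $\mathbb Q(\xi,\eta,t)$. Therefore $\mathrm{td}\,K_1\ge\binom{q+1}2-2q$. We drop the index $J$ from here on.

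*The spanning condition.* A generic triple $(\xi,\eta,M)$ has the following property. Suppose that

$$M\dot\xi=-\dot T\xi,\qquad M\dot\eta=-\dot T\eta,$$

and that $\dot t_i$ and $\dot x_i:=\eta_i\dot\xi_i+\xi_i\dot\eta_i$ vanish on a set $A$ of at least $3q/4$ indices. Then $\dot t=0$.

To prove this, write $M=Z(Z^T\Gamma Z)^{-1}Z^T$, where the columns of $Z$ are a basis of $\langle\xi,\eta\rangle^\perp$ and $\Gamma$ is a generic symmetric matrix. Modulo $\langle\xi,\eta\rangle$ we have $\dot\xi=-\Gamma\dot T\xi$ and $\dot\eta=-\Gamma\dot T\eta$. So, modulo the three vectors $(\xi_i^2),(\xi_i\eta_i),(\eta_i^2)$,

$$\dot x_i=-\sum_{j\notin A}\Gamma_{ij}(\eta_i\xi_j+\xi_i\eta_j)\dot t_j,\qquad i\in A.$$

The matrix of this system is generic, and $\#A-3\ge q-\#A$. It is therefore injective modulo those three vectors, which proves the property.

*Conclusion.* This property, and the conditions that $\xi_j\eta_j\ne0$ and that the $(\eta_j/\xi_j)^2$ are distinct, hold on a Zariski neighbourhood of $z$. Hence they hold at a general smooth point $z'$ of $S$. Near $z'$ we have $x_j=f_j(t_j-t_j(z'))$ with holomorphic $f_j$.

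Parametrize a $\delta$-dimensional slice through $z'$ on which $dt$ is injective. The property above says that any $3q/4$ of the $dt_j$ span its cotangent space. The matrix $K_1+T(z')$ has $\mathrm{td}\ge\binom{q+1}2-3q$. So lemma 4 applies to this matrix and $t-t(z')$. Either $\delta\le q$ is bounded by an absolute constant, or $\delta<3\sqrt{\log_2p}$. With (5.7) the theorem follows. □

## 6. The Exact Dimension for Two Low Ranks

Let $\Sigma=V+AA^T$ and $\Delta=MM^T$, where $V=\mathrm{diag}(v_j)>0$, the real $(p\times m)$-matrix $A$ has rows $a_j^T$, and the real $(p\times k)$-matrix $M$ has rows $\mu_j^T$. Put $n=m(m+1)/2+mk$, with $m\ge1$ and $k\ge0$.

**Theorem 4.** Let $2\alpha>m+k-1$. Suppose that the vectors $(a_ja_j^T,a_j\mu_j^T)\in\mathbb R^n$ contain two disjoint bases, which holds for almost all $A,M$ if $p\ge2n$. Then $d(\alpha,\Sigma,\Delta)=n$.

**Remark.** Under these conditions the Wishart mixture (2.3) of [9], where $k=0$, and the double integral (3.14) of [9], where $m=k=1$, have the least possible dimension.

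**Proof.** The upper bound is the usual mixture. Let $\Gamma$ be an $(m\times k)$-matrix of independent $N(0,\frac12)$-variables, and let $2S$ be an independent $W_m(2\alpha-k,I)$-Wishart matrix. Put

$$y_j=\|\mu_j+\Gamma^Ta_j\|^2+a_j^TSa_j,\qquad s_j=t_j/(1+v_jt_j).$$

Since $(I+AA^T\mathrm{diag}(s))(I+VT)=I+\Sigma T$, we have

$$\hat G=E\prod_jt_j^{-1}(1+v_jt_j)^{-\alpha}e^{-s_jy_j}.\tag{6.1}$$

The $j$-th factor is the Lt of a multiple of $\Phi_\alpha(x_j;1/v_j,y_j/v_j^2)$. The vector $y$ is an affine image of $(S+\Gamma\Gamma^T,\Gamma)$, which has a density in $\mathbb R^n$. So $d\le n$.

Let $J_1,J_2$ index the two bases. Then each of $y_{J_1}$ and $y_{J_2}$ has a density and determines $y$.

Suppose $d<n$, and apply lemma 1 to the operators $L_j$, $j\in J_1$, alone. Their ideal $\mathcal I$ is non-zero, for otherwise a product of $n$ curves would contain a variety of dimension $2n-d>n$. As in lemma 2, we obtain a non-zero operator $\tilde P$ in the variables $t_{J_1}$ only, with $\tilde P\hat G=0$. By (6.1),

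$$E\big[R(y_{J_1},t_{J_1})\,e^{-\sum s_jy_j}\big]=0,$$

where $R$ is a polynomial in $y_{J_1}$ with the non-zero leading part $\sigma(\tilde P)((y_j\,ds_j/dt_j),t)$. Uniqueness of the Lt in the variables $s_{J_2}$ gives $R=0$ almost surely, for each fixed $t_{J_1}$. This is impossible, since $y_{J_1}$ has a density. □
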